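\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{question}{Question}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\cdim}{cdim}
\DeclareMathOperator{\Cdim}{Cdim}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title[A general dimension for learning]{On a general dimension for learning \\ with arbitrary and computable learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

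\begin{abstract}
We study learnability in the general setting, with any bounded loss and any restriction on the learner's output. First, we show that on countable domains there is a general dimension for learning: a problem is PAC learnable by a randomized learner if and only if its \emph{cube dimension} is finite at every scale. This includes the EMX model, for which \citet{BHMSY19} concluded that no dimension exists on arbitrary domains. An effective version of the dimension characterizes computable PAC learnability in its plain, strong, and nonuniform variants, and a measure-theoretic version covers continuous losses on Euclidean domains. Second, we locate the undecidability of learnability. Our characterization is valid on a domain precisely if its cardinality is below $\aleph_\omega$. Independence of ZFC already occurs for a countable class of clopen sets. Over the natural numbers, learnability is $\Pi_4$-complete.
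\end{abstract}

\maketitle

\section{Introduction}
Is there a single combinatorial quantity that tells us, of any learning problem we might hand to a computer, whether it can be learned? For binary classification there is the VC dimension \citep{BEHW89}. Regression has the fat-shattering dimension \citep{ABCH97}, and multiclass classification the DS dimension \citep{DS14,BCDMY22}. All of these are instances of the general setting of \citet{Vap98}, where one seeks a hypothesis of near-minimal expected loss. But the classical theory does not extend to that setting: there are learnable problems on which both uniform convergence and empirical risk minimization (ERM) fail \citep{SSSS10}.

\citet{BHMSY17,BHMSY19} gave a reason to abandon the search. They found an instance of the general setting, in their model of ``estimating the maximum'' (EMX), whose learnability is independent of ZFC, and they inferred that there is no general dimension for learning. They blamed the definition of learners as functions rather than algorithms. This prompted the study of computable PAC (CPAC) learning \citep{AABLU20}, in which examples are natural numbers and learners are programs. \citet{Ste22} took up the characterization of CPAC learnability and its arithmetical complexity, and questioned what the independence result shows about the existence of a dimension. The characterizations obtained in this line of work concern classification. They leave open whether the general setting, which motivated the computable framework, has a dimension within that framework.

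Our first main part (Section \ref{sec:chars}) shows that it does. We define the \emph{cube dimension} $\cdim_\gamma$, the largest length of a certain kind of finite shattered configuration. For every problem with losses in $[0,1]$ on a countable domain, we prove that the optimal expected excess risk $\Reg(m)$ of a randomized learner with $m$ examples satisfies
\[
\gamma-\frac{2m}{\cdim_\gamma}\;\leq\;\Reg(m)\;\leq\;\gamma+\frac{2(\cdim_\gamma+1)}{m+1}.
\]
So a problem is learnable exactly if its dimension is finite at each scale $\gamma$ (Theorem \ref{thm:main}). The statement covers proper and improper learning, in the agnostic and the realizable case. A problem is \emph{computably} learnable exactly if this finiteness has a computable witness (Theorem \ref{thm:comp}). The same theorem characterizes nonuniform CPAC learning and its strong variant, which Sterkenburg posed as a further question. For proper agnostic problems, what computability adds is precisely the computability of approximate ERM, even where ERM does not learn (Theorem \ref{thm:erm}). We also extend the characterization to continuous domains (Theorem \ref{thm:polish}).

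Our second main part (Section \ref{sec:undec}) determines where undecidability enters. The cube dimension characterizes learnability on a domain if and only if the domain has fewer than $\aleph_\omega$ elements (Theorem \ref{thm:card}). Thus finitely described \emph{examples} suffice to exclude the phenomenon of Ben-David et al., with no computability assumption on learners. Finitely described \emph{hypotheses} do not suffice (Theorem \ref{thm:clopen}). Over the natural numbers, we prove that learnability is $\Pi_4$-complete (Theorem \ref{thm:pi4}), so that the quantifier complexity of our characterization cannot be reduced. We close (Section \ref{sec:concl}) with a discussion of the scope of these results.

\subsection*{Related work}
\citet{SSSS10} characterize learnability in the general setting by the existence of a stable learning rule that asymptotically minimizes empirical risk. For robust learning and realizable regression there are dimensions defined through orientations of one-inclusion graphs, that is, through leave-one-out predictors \citep{MHS22,AHKKV23}. \citet{ADDST24} reduce transductive learning to finite projections for a broad range of losses, and \citet{ADDST25} show that proper learnability can be undecidable and is not monotone in the class.

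Our cubes are modeled on the pseudo-cubes of \citet{DS14} and \citet{BCDMY22}. The closest recent notion is the packed dimension of \citet{HMPSW26}, which also uses lists with repetitions, and characterizes improper learning with a bounded number of correct labels. These authors, and earlier \citet{LB24}, also rule out several types of dimension. Our upper bound uses the leave-one-out argument of \citet{HLW94} and the monotone compression of \citet{BHMSY17}. Its central Lemma \ref{lem:lift} is a weighted relative of the counting argument for stable compression \citep{GW01,BHMZ20}; drawing a small subsample according to weights is familiar from volume sampling \citep{DW18}.

For binary classes, \citet{Ste22} characterized proper strong CPAC learning, and showed that a computable learner yields a procedure for finding unrealizable labelings. \citet{DKRS23} named the resulting notion the effective VC dimension, proved that it characterizes improper CPAC learning, and characterized proper CPAC learning by approximate ERM. \citet{GLU25} treat finitely many labels. Our witnesses generalize theirs. Finally, \citet{BMM26} find a threshold between $\aleph_\omega$ and $\beth_\omega$ for deterministic learning from positive examples. They too use monotone compression for small domains and the Erd\H{o}s--Rado theorem for large ones.

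\section{Preliminaries}\label{sec:prel}

\subsection{Learning problems}
We separate what the learner may return from what it must compete with.

\begin{definition}[Learning problem]
A \emph{problem} consists of a domain $\cZ$ of examples, a nonempty set $\cH$ of hypotheses, a loss $\ell:\cH\times\cZ\to[0,1]$, and a nonempty set $\cB$ of \emph{benchmarks}. A benchmark is a function $b:\dom b\to[0,1]$ with $\emptyset\neq\dom b\subseteq\cZ$.
\end{definition}

Until Section \ref{ssec:cont} the domain is countable, and we identify it with $\N$. For a distribution $\cD$ we write $L_\cD(h)=\E_{z\sim\cD}\,\ell(h,z)$, and $L_\cD(b)=\E_{z\sim\cD}\,b(z)$ if $\cD$ is concentrated on $\dom b$. A sample $S$ is a finite sequence of examples, and $L_S(h)$ is the average loss of $h$ on $S$. We write $[n]=\{1,\dots,n\}$, and $z_{-i}$ for the sequence $z$ without its $i$-th entry.

\begin{example}
In a \emph{proper agnostic} problem, $\cB=\{\ell(h,\cdot):h\in\cH\}$. This is Vapnik's setting. \emph{EMX} is the special case where hypotheses are subsets of $\cZ$, with loss $0$ if $z\in h$ and $1$ otherwise. In \emph{improper} learning, the benchmarks are the loss functions of a subclass $\cC\subseteq\cH$. The \emph{realizable} version of a problem is obtained by restricting each benchmark to its set of zeros.
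\end{example}

\subsection{PAC learning and computable PAC learning}
Learners may randomize. A \emph{lottery} is a finitely supported distribution on $\cH$ with rational weights, and its loss is the expected loss of a draw from it. A \emph{learner} $A$ maps each sample $S$ to a lottery $A(S)$, from which a single hypothesis is drawn and returned.

\begin{definition}[PAC learnability]
A learner $A$ \emph{learns $b$ with threshold} $m_b$ if for all integers $a\geq1$, all $m\geq m_b(a)$, and all $\cD$ on $\dom b$,
\[
\mathrm{Prob}_{S\sim\cD^m,\,h\sim A(S)}\big[L_\cD(h)>L_\cD(b)+1/a\big]\leq 1/a.
\]
A problem is \emph{nonuniformly PAC learnable} if one learner learns every $b\in\cB$. It is \emph{PAC learnable} if moreover the threshold does not depend on $b$.
\end{definition}

A problem is \emph{computable} if $\cH$ is a set of codes, and some algorithm approximates $\ell(h,z)$ to any given precision for all $h\in\cH$ and $z\in\N$. We do not assume that $\cH$ is enumerable, and we assume nothing about $\cB$.

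\begin{definition}[CPAC and SCPAC learnability; cf.\ \citealp{AABLU20,Ste22}]
A computable problem is \emph{(nonuniformly) CPAC learnable} if it is (nonuniformly) PAC learnable by a total computable learner. It is \emph{strongly} so, or \emph{(nonuniformly) SCPAC learnable}, if the threshold is computable as well. In the nonuniform case this means computable from $a$ and an index of $b$, in some given indexing of $\cB$.
\end{definition}

It is convenient to work with expectations. Define the \emph{regret}
\[
\Reg_b(A,m)=\sup_{\cD\text{ on }\dom b}\big(\E_{S\sim\cD^m}L_\cD(A(S))-L_\cD(b)\big),
\]
and let $\Reg(m)=\inf_A\sup_b\Reg_b(A,m)$. The passage between regret and PAC learning is by standard validation.

\begin{lemma}\label{lem:val}
\begin{enumerate}[(a)]
\item If $A$ learns $b$ with threshold $m_b$, then $\Reg_b(A,m)\leq2/a$ for all $m\geq m_b(a)$.
\item For every sequence $(A_a)_{a\geq1}$ of learners there is a learner $A$ with the following property. If $\Reg_b(A_a,m)\leq1/a$ for all $a$ and all $m\geq m'(a)$, then $A$ learns $b$ with a threshold that can be computed from $m'$. If the problem and the sequence are computable, so is $A$. If all $A_a$ are deterministic, so is $A$.
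\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) holds because the excess risk is at most $1$. For (b), let $k$ be maximal such that the sample has at least $k^3+k$ examples. For each $a\leq k$, run $A_a$ on $k$ fresh blocks of $k$ examples, and draw a candidate from each lottery. Return a candidate whose average loss on $k$ further examples is within $1/k$ of the least.

Let $k\geq\max\{a,m'(a)\}$. The excess risk $X$ of a candidate of $A_a$ satisfies $X\geq-1$ and $\E X\leq1/a$. By Markov's inequality, $X>2/a$ has probability at most $(a+1)/(a+2)$. So some candidate has excess at most $2/a$, except with probability $e^{-k/(a+2)}$. By Hoeffding's inequality all validation estimates are accurate to $1/a$, except with probability $2k^2e^{-2k/a^2}$. Outside these events the output has excess at most $5/a$. Both probabilities tend to $0$ at a computable rate as $k$ grows.
\end{proof}

\section{Characterizations of learnability}\label{sec:chars}

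\subsection{The cube dimension}
Throughout, a \emph{scale} $\gamma$ is a rational in $(0,1]$. A \emph{scored sample} of length $n\geq1$ is a pair $(z,r)$ of examples $z\in\cZ^n$ and rational scores $r\in[0,1]^n$. A benchmark $b$ \emph{attains} it if $z_i\in\dom b$ and $b(z_i)\leq r_i$ for all $i$.

A \emph{configuration} of length $n$ is a finite nonempty multiset $V$ of scored samples of length $n$. For $i\in[n]$, the \emph{$i$-lines} of $V$ are the classes of members that have the same $z_{-i}$. A hypothesis $h$ \emph{$\gamma$-fits} an $i$-line $\Lambda$ if
\begin{equation}\label{eq:fit}
\sum_{(z,r)\in\Lambda}\big(\ell(h,z_i)-r_i-\gamma\big)<0.
\end{equation}

\begin{definition}[Cube dimension]
A configuration is a \emph{$\gamma$-cube} if no hypothesis $\gamma$-fits any of its lines. It is \emph{shattered} if each of its members is attained by some benchmark. The \emph{cube dimension} $\cdim_\gamma$ of a problem is the supremum of the lengths of its shattered $\gamma$-cubes, and $0$ if there are none.
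\end{definition}

For realizable EMX one can take all scores to be zero. A shattered $\gamma$-cube is then a multiset of tuples, each lying inside some hypothesis, such that on every line every hypothesis misses at least a fraction $\gamma$ of the varying entries.

\begin{example}\label{ex:vc}
Consider improper learning of a binary class $\cC$, with all binary functions as hypotheses. Then $\cdim_{1/2}=\mathrm{VCdim}(\cC)$. Indeed, the $2^n$ labelings of a shattered set, with zero scores, form a shattered $1/2$-cube. Conversely, on any line, predicting the more frequent label of each instance has average loss at most $1/2$, with equality only if the labels of each instance are balanced. So in a $1/2$-cube all scores are zero, and flipping any label in a member gives another member. If the cube is shattered, the instances of any member are therefore distinct and shattered by $\cC$. Similarly, a multiclass pseudo-cube with zero scores is a $1/2$-cube.
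\end{example}

The definition requires \emph{every} line to be hard. This is much more than hardness on average, which is what a minimax lower bound on the sample size provides. The next example shows that the dimension can stay bounded as the scale tends to zero.

\begin{example}\label{ex:helly}
Let the examples be countably many closed convex subsets of $\mathbb{R}^k$ and the hypotheses be points, with loss $0$ if $h\in z$ and $1$ otherwise. The realizable problem has $\cdim_\gamma\leq k$ for every $\gamma$. For take a shattered configuration of length $n>k$. The sets in each member have a unique common point of least norm. Choose a member $(z,r)$ for which this point $p$ has the largest norm. By Helly's theorem, applied to the $z_i$ and the open ball of radius $\|p\|$, there is an $i$ such that $p$ is also the common point of least norm of $z_{-i}$. By maximality, every member of the $i$-line through $(z,r)$ has this same point $p$. So $p$ has zero loss on that line and fits it.
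\end{example}

\subsection{PAC learnability}
Our main result is that cubes are nevertheless the only obstacle to learning.

\begin{theorem}\label{thm:main}
A problem on a countable domain is PAC learnable if and only if $\cdim_\gamma<\infty$ for every scale $\gamma$. Moreover, for all $\gamma$ and $m$,
\begin{equation}\label{eq:main}
\gamma-\frac{2m}{\cdim_\gamma}\;\leq\;\Reg(m)\;\leq\;\gamma+\frac{2(\cdim_\gamma+1)}{m+1},
\end{equation}
where the left-hand side is read as $\gamma$ if $\cdim_\gamma=\infty$ and as $-\infty$ if $\cdim_\gamma=0$.
\end{theorem}

We arrange the proof so that it also serves the computable case. We start with the lower bound, a no-free-lunch argument. For $v=(z,r)$ let $\cD_v$ be the empirical distribution of $z$, and $\bar r$ the average of $r$. Given $A$ and $m$, put
\[
R(v)=\E_{S\sim\cD_v^m}L_{\cD_v}(A(S))-\bar r.
\]
If $b$ attains $v$, then $R(v)\leq\Reg_b(A,m)$.

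\begin{lemma}\label{lem:lower}
Let $V$ be a configuration of length $n$. Suppose that no hypothesis that $A$ can return on $m$ examples occurring in $V$ $\gamma$-fits a line of $V$. Then $R(v)\geq\gamma-2m/n$ for some $v\in V$.
\end{lemma}
\begin{proof}
For $\iota\in[n]^m$ write $z_\iota=(z_{\iota_1},\dots,z_{\iota_m})$. The average of $R$ over $V$ is the average, over $\iota\in[n]^m$ and $i\in[n]$, of
\begin{equation}\label{eq:term}
\frac1{|V|}\sum_{(z,r)\in V}\big(\ell(A(z_\iota),z_i)-r_i\big).
\end{equation}
If $i$ does not occur in $\iota$, then $A(z_\iota)$ is constant on each $i$-line, and so \eqref{eq:term} is at least $\gamma$. The remaining pairs $(\iota,i)$ form a fraction of at most $m/n$, and for them \eqref{eq:term} is at least $-1\geq\gamma-2$.
\end{proof}

For the upper bound we must build a learner from the mere absence of cubes. The first step is linear programming duality. Let $F$ be a set of examples and $G$ a finite nonempty set of functions $F\to[0,1]$, which we treat as hypotheses with loss $\ell(g,z)=g(z)$. A \emph{weighting of order $d$} is a function $w:[d+1]\times F^d\times G\to[0,\infty)$. It is \emph{$\gamma$-valid} for a pair $(z,r)\in F^{d+1}\times[0,1]^{d+1}$ if
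\begin{equation}\label{eq:valid}
\sum_{i=1}^{d+1}\sum_{g\in G}w(i,z_{-i},g)\big(g(z_i)-r_i-\gamma\big)<0.
\end{equation}
Lemmas \ref{lem:dual} and \ref{lem:lift} hold for every rational $\gamma>0$.

\begin{lemma}\label{lem:dual}
Let $F$ be finite, let the functions in $G$ be rational-valued, and let $K$ be a finite set of scored samples of length $d+1$ over $F$. We can compute either a $\gamma$-cube for $G$ with all its members in $K$, or a rational weighting that is $\gamma$-valid for all of $K$.
\end{lemma}
\begin{proof}
Let $M$ be the matrix with rows $(z,r)\in K$ and columns $(i,u,g)\in[d+1]\times F^d\times G$, whose entry is $g(z_i)-r_i-\gamma$ if $z_{-i}=u$ and $0$ otherwise. By Ville's form of Farkas' lemma (see \citealp{Sch86}), either $p^\top M\geq0$ for some nonzero $p\geq0$, or there is $w\geq0$ with all entries of $Mw$ negative. As $M$ is rational, we can compute a rational solution of one of the two systems. The second system is \eqref{eq:valid}. A solution of the first, with denominators cleared, gives the multiplicities of a $\gamma$-cube.
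\end{proof}

A valid weighting describes a leave-one-out predictor that may choose how much each of its predictions counts. This guarantee looks weak, since nearly all weight could go to one prediction out of $d+1$. The key observation is that the weights even out when they are summed over the subsamples of a longer sample.

For a sample $S$ over $F$, let $w_S(g)$ be the sum of $w(i,u,g)$ over all $i\in[d+1]$ and all ordered choices $u$ of entries at $d$ distinct positions of $S$. Let $A_w(S)$ draw $g$ with probability proportional to $w_S(g)$. If all $w_S(g)$ are zero, it returns a fixed element of $G$.

\begin{lemma}\label{lem:lift}
Let $T=(t_1,\dots,t_N)\in F^N$ and $r\in[0,1]^N$. Suppose that $w$ is $\gamma$-valid for every pair obtained from $(T,r)$ by an ordered choice of $d+1$ distinct positions. Then
\[
\sum_{j=1}^N\big(\ell(A_w(T_{-j}),t_j)-r_j\big)\leq\gamma N+d.
\]
\end{lemma}
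\begin{proof}
This is trivial if $N\leq d$, so let $N>d$. Put
\[
e_j=\ell(A_w(T_{-j}),t_j)-r_j-\gamma,\qquad \Omega_j=\sum_g w_{T_{-j}}(g),\qquad \Omega=\sum_g w_T(g).
\]
Sum \eqref{eq:valid} over all ordered choices of $d+1$ distinct positions, and group the terms by the position $j$ that occupies slot $i$. The other slots then run through the ordered choices of $d$ positions different from $j$. We obtain
\[
0>\sum_j\sum_g w_{T_{-j}}(g)\big(g(t_j)-r_j-\gamma\big)=\sum_j\Omega_je_j.
\]
In particular $\Omega>0$, since $0\leq\Omega_j\leq\Omega$. Each choice of $d$ positions is unavailable in exactly $d$ of the samples $T_{-j}$, so $\sum_j(\Omega-\Omega_j)=d\,\Omega$. As $e_j\leq1$,
\[
\Omega\sum_je_j=\sum_j\Omega_je_j+\sum_j(\Omega-\Omega_j)e_j\leq d\,\Omega. \qedhere
\]
\end{proof}

It remains to pass from finite tables to the full problem. For this we use a device that explains why a given configuration is not a shattered cube.

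\begin{definition}[Witness]
A \emph{witness} is a function $\Phi$ that assigns to each scale $\gamma$ and configuration $V$ either a member of $V$, or a line of $V$ together with a hypothesis in $\cH$. The answer $\Phi(\gamma,V)$ is \emph{correct for $b$} if it is a member that $b$ does not attain, or a line and a hypothesis that $\gamma$-fits it.
\end{definition}

\begin{proposition}\label{prop:upper}
Let $\Phi$ be a witness, $\gamma$ a scale, $\eta$ the reciprocal of a positive integer, and $d\geq0$. There is a learner $A_{\gamma,\eta,d}$ such that, whenever $\Phi(\gamma,V)$ is correct for $b$ for all $V$ of length $d+1$, we have for all $m$
\[
\Reg_b(A_{\gamma,\eta,d},m)\leq\gamma+2\eta+\frac{2(d+1)}{m+1}.
\]
If the problem and $\Phi$ are computable, this learner is computable uniformly in $\gamma,\eta,d$.
\end{proposition}
\begin{proof}
Let $Q$ be the set of multiples of $\eta/2$ in $[0,1]$. Fix $\tilde\ell:\cH\times\cZ\to Q$ with $\ell\leq\tilde\ell\leq\ell+\eta$. For a computable problem we can take $\tilde\ell$ computable, by rounding up an upper approximation of $\ell$ that is accurate to $\eta/2$. Fix also some $h_0\in\cH$.

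Given a finite $F\subset\cZ$, we construct a weighting as follows. Start with $G=\{\tilde\ell(h_0,\cdot)_{|F}\}$ and $K=F^{d+1}\times Q^{d+1}$. Apply Lemma \ref{lem:dual} with $\gamma+\eta$ in place of $\gamma$. If it returns a weighting $w$, stop. If it returns a cube $V$, consult $\Phi(\gamma,V)$.
\begin{itemize}
\item If the answer is a member of $V$, delete it from $K$ and repeat.
\item If the answer is a line and a hypothesis $h$ with $\tilde\ell(h,\cdot)_{|F}\notin G$, add this function to $G$, record $h$ as its representative, and repeat.
\item Otherwise give up, and stop with the zero weighting.
\end{itemize}
Each repetition shrinks $K$ or enlarges $G\subseteq Q^F$, so the procedure always halts.

Suppose the answers are correct for $b$. A hypothesis $h$ that $\gamma$-fits a line has a rounded loss function that $(\gamma+\eta)$-fits it, which no element of $G$ does. So the procedure does not give up. It also never deletes a sample attained by $b$. Hence the final $w$ is $(\gamma+\eta)$-valid for all samples in $F^{d+1}\times Q^{d+1}$ that $b$ attains.

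Now we define the learner. The bound is trivial for $m\leq1$, so let $n=\lfloor m/2\rfloor\geq1$. The learner takes $F=\{0,\dots,x\}$, where $x$ is the largest of its first $n$ examples, and constructs $w$. It applies $A_w$ to those of its next $n$ examples that lie in $F$, and returns the representative of the function drawn.

Let $\cD$ be a distribution on $\dom b$, and condition on $F$. Let $T=(t_1,\dots,t_{n+1})$ consist of the second $n$ examples and an independent test example. By exchangeability, the expected excess risk is the expectation of
\[
\frac1{n+1}\sum_{j=1}^{n+1}\big(\ell(\nu_j,t_j)-b(t_j)\big),
\]
where $\nu_j$ is the learner's lottery when its second batch is $T_{-j}$. Apply Lemma \ref{lem:lift} to the entries of $T$ that lie in $F$, with $b(t_j)$ rounded up to $Q$ as scores. It shows that these entries contribute at most $(\gamma+2\eta)(n+1)+d$ to the sum. Each other entry contributes at most $1$. So the conditional expected excess risk is at most
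\[
\gamma+2\eta+\frac d{n+1}+\cD(\cZ\setminus F).
\]
A new example exceeds each of $n$ earlier ones with probability at most $1/(n+1)$. Hence $\E\,\cD(\cZ\setminus F)\leq1/(n+1)$, and the claim follows from $n+1\geq(m+1)/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:lower}, applied to shattered $\gamma$-cubes, gives the lower bound in \eqref{eq:main}. If $d=\cdim_\gamma$ is finite, then every configuration of length $d+1$ admits an answer that is correct for all benchmarks. Choose such answers, apply Proposition \ref{prop:upper}, and let $\eta\to0$ to get the upper bound.

By \eqref{eq:main}, the dimension is finite at all scales if and only if $\limsup_m\Reg(m)\leq0$. Since a learner can be chosen separately for each sample size, Lemma \ref{lem:val} shows that this is equivalent to PAC learnability.
\end{proof}

\subsection{Computable PAC learnability}
Say that a witness $\Phi$ is \emph{correct for $b$ beyond} $d_b$, a function from scales to $\N$, if $\Phi(\gamma,V)$ is correct for $b$ whenever $V$ is longer than $d_b(\gamma)$. The cube dimension is finite at all scales exactly if some witness is correct for all benchmarks beyond one and the same function. To obtain the effective version of the dimension, we ask for this witness to be computable. On the Boolean cubes of Example \ref{ex:vc}, a correct witness has to name an unrealizable labeling, as in the definition of effective VC dimension.

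\begin{theorem}\label{thm:comp}
A computable problem is
\begin{enumerate}[(i)]
\item CPAC learnable if and only if some computable witness is correct for all benchmarks beyond a single function $d$;
\item nonuniformly CPAC learnable if and only if some computable witness is correct for each benchmark $b$ beyond some function $d_b$.
\end{enumerate}
The strong variants are characterized by adding that $d$, respectively $d_b$ uniformly in the index of $b$, is computable.
\end{theorem}
\begin{proof}
We turn witnesses into learners and learners into witnesses. In each direction the new bound for a benchmark $b$ is computed from the old bound for $b$, by a procedure independent of $b$. This proves all four statements.

Let $\Phi$ be a computable witness. Let $A_a$ act on $m$ examples as $A_{\gamma,\gamma,\lfloor\sqrt m\rfloor}$, with $\gamma=1/(4a)$. If $\Phi$ is correct for $b$ beyond $d_b$, then Proposition \ref{prop:upper} gives $\Reg_b(A_a,m)\leq1/a$ as soon as $\lfloor\sqrt m\rfloor\geq d_b(\gamma)$ and $2(\sqrt m+1)/(m+1)\leq\gamma$. Now apply Lemma \ref{lem:val}(b).

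Conversely, let $A$ be a computable learner. Given $\gamma$ and $V$ of length $n$, put $m=\lfloor\gamma n/4\rfloor$. By Lemma \ref{lem:lower}, at least one of the following holds:
\begin{itemize}
\item one of the finitely many hypotheses that $A$ can return on $m$ examples occurring in $V$ $\gamma$-fits a line of $V$;
\item some $v\in V$ has $R(v)>\gamma/4$.
\end{itemize}
These are finitely many strict inequalities between computable reals. We can therefore search until we verify one, and return the corresponding answer. This defines a total computable witness. An answer of the first kind is always correct. An answer of the second kind is correct for $b$ if $\Reg_b(A,m)\leq\gamma/4$. If $A$ learns $b$ with threshold $m_b$, then by Lemma \ref{lem:val}(a) this holds whenever $n\geq4m_b(\lceil8/\gamma\rceil)/\gamma$.
\end{proof}

\begin{example}
For improper binary classification, with all computable hypotheses as outputs, Theorem \ref{thm:comp} also characterizes the notions with \emph{deterministic} learners, including the nonuniform ones. This follows from the reduction of \citet{HKLM22}. Given $m+m^2$ examples, run $A$ on all $2^m$ labelings of the first $m$ instances, and replace each lottery by its majority vote. Return the vote with least error on the remaining examples. The vote for the labeling by $c\in\cC$ disagrees with $c$ on expected mass at most $2\Reg_c(A,m)$. By Hoeffding's inequality, this deterministic learner has regret at most $2\Reg_c(A,m)+O(m^{-1/2})$ against $c$.
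\end{example}

For proper agnostic problems we can separate the statistical requirement from the computational one. An \emph{asymptotic ERM} is a function $E$ from nonempty samples to $\cH$ such that $L_S(E(S))-\inf_hL_S(h)$ tends to $0$, uniformly in $S$, as $|S|\to\infty$. The next result extends Theorem 2 of \citet{Ste22}, and its CPAC counterpart due to \citet{DKRS23}, to all bounded losses. In the binary case ERM is itself the learner. Here it need not learn at all, and serves only to compute a witness.

\begin{theorem}\label{thm:erm}
A computable proper agnostic problem is CPAC learnable if and only if $\cdim_\gamma<\infty$ for all $\gamma$ and there is a computable asymptotic ERM. It is SCPAC learnable if and only if $\cdim_\gamma$ is bounded by a computable function of $\gamma$ and some algorithm minimizes empirical risk to any given precision.
\end{theorem}
\begin{proof}
Minimization to any given precision is equivalent to having a computable asymptotic ERM with a computable rate, because repeating a sample leaves empirical risks unchanged.

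Suppose a computable $A$ learns the problem with threshold $m(\cdot)$. By Lemma \ref{lem:val}(a) and \eqref{eq:main}, $\cdim_\gamma\leq4m(\lceil4/\gamma\rceil)/\gamma$. For ERM we follow Sterkenburg's argument. Given $S$ of length $n$, run $A$ on all length-$n$ sequences of entries of $S$. Among the hypotheses it can return, let $E(S)$ minimize $L_S$ to within $1/n$. The regret bound for the empirical distribution of $S$ shows that $E(S)$ is within $2/a+1/n$ of optimal once $n\geq m(a)$.

Conversely, let $E$ be a computable asymptotic ERM. We define a witness. Given $\gamma$ and $V$ of length $n$, put $\theta=\gamma/16$. For each $i$-line $\Lambda$, let $h_\Lambda$ be the output of $E$ on the list of $i$-th examples of the members of $\Lambda$, repeated $n$ times. Estimate the average of $\ell(h_\Lambda,z_i)-r_i$ over $\Lambda$ to within $\theta$. If some estimate is below $14\theta$, return that line and $h_\Lambda$; this answer is correct. Otherwise return a member that maximizes $q(z,r)=L_z(E(z))-\bar r$ to within $\theta$.

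We show that the latter answer is correct for large $n$. By \eqref{eq:main}, from a bound on $\cdim_\theta$ we can compute $m$ such that some learner, not necessarily computable, has regret at most $2\theta$ with $m$ examples. Let $n\geq m/\theta$ be so large that $E$ is within $\theta$ of optimal on all samples of length at least $n$. As no estimate was below $14\theta$, the configuration $V$ is a $12\theta$-cube. Lemma \ref{lem:lower} gives a member $v=(z,r)$ with $R(v)\geq10\theta$, and therefore $q(v)\geq\inf_hL_z(h)-\bar r\geq8\theta$. The returned member $(z',r')$ thus has $q(z',r')\geq7\theta$, so that $\inf_hL_{z'}(h)-\bar r'\geq6\theta>0$. No benchmark attains it. The required lower bound on $n$ is computable from the bound on the dimension and the rate of $E$, and Theorem \ref{thm:comp} applies.
\end{proof}

\subsection{Continuous domains}\label{ssec:cont}
The method extends to real-valued data if we replace finite multisets by measures. Call a problem \emph{Polish} if $\cZ$ is a Polish space, $\cH$ and $\cB=\{b_0,b_1,\dots\}$ are countable, each $\ell(h,\cdot)$ is continuous, and each benchmark is continuous on a closed domain. Any problem with countably many Borel loss functions and Borel benchmarks becomes Polish under a finer topology with the same Borel sets \citep[Section 13]{Kec95}.

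In this subsection distributions are Borel, and scores and lottery weights may be real. A learner is \emph{measurable} if the probability of each output is a universally measurable function of the sample. Lemma \ref{lem:val} holds for measurable learners, with the same proof.

\begin{definition}
A \emph{measured $\gamma$-cube} of length $n$ is a Borel probability measure $\mu$ on $\cZ^n\times[0,1]^n$ such that
\begin{equation}\label{eq:measured}
\int\varphi(z_{-i})\big(\ell(h,z_i)-r_i-\gamma\big)\,d\mu\geq0
\end{equation}
for all $i$, all $h\in\cH$, and all bounded Borel $\varphi\geq0$. It is \emph{shattered} if $\mu$-almost every $(z,r)$ is attained by some benchmark. We write $\Cdim_\gamma$ for the supremum of the lengths of shattered measured $\gamma$-cubes.
\end{definition}

\begin{theorem}\label{thm:polish}
A Polish problem on a $\sigma$-compact domain, such as $\mathbb{R}^k$, is PAC learnable by a measurable learner if and only if $\Cdim_\gamma<\infty$ for all $\gamma$. Under the continuum hypothesis (CH), the same holds for every Polish problem.
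\end{theorem}
\begin{proof}
Necessity, on any domain, follows as in Lemma \ref{lem:lower}, with the average over $V$ replaced by the integral over $\mu$. For $i$ not occurring in $\iota$, apply \eqref{eq:measured} with $\varphi$ a Borel version of the probability that $A(z_\iota)$ returns $h$, and sum over $h$.

For sufficiency, fix $\gamma$, $\eta>0$, $n\geq1$, and $d=\Cdim_\gamma$. First let $\cZ$ be the union of compact sets $F_0\subseteq F_1\subseteq\cdots$. Let $K_k$ be the compact set of pairs in $F_k^{d+1}\times[0,1]^{d+1}$ that are attained by one of $b_0,\dots,b_k$. Consider weightings on $F_k$ that are continuous and involve finitely many hypotheses. The corresponding left-hand sides of \eqref{eq:valid} form a convex cone in $C(K_k)$. Suppose $K_k$ is nonempty and this cone misses the open cone of strictly negative functions. Then the Hahn--Banach and Riesz theorems give a probability measure on $K_k$ that satisfies \eqref{eq:measured} for continuous $\varphi\geq0$, and by approximation for all bounded Borel $\varphi\geq0$. This is a shattered measured $\gamma$-cube of length $d+1$, which is impossible. So there is a continuous weighting $w_k$ that is $\gamma$-valid on $K_k$.

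For $T\in\cZ^{n+1}$, let $k(T)$ be the least $k$ with two properties. First, $T$ lies in $F_k$. Second, for every benchmark $b$ defined on $T$, one of $b_0,\dots,b_k$ is defined on $T$ and is at most $b+\eta$ there. Such a $k$ exists because $[0,1]^{n+1}$ is totally bounded, and $k(T)$ is a Borel function.

The learner reads $n$ blocks of $n+1$ examples, and lets $k^*$ be the largest value of $k(\cdot)$ on these blocks. It applies $A_{w_{k^*}}$ to $n$ further examples, or returns a default if these do not lie in $F_{k^*}$. Let $T$ consist of these $n$ examples and a test example. By exchangeability of the blocks, $k(T)\leq k^*$ except with probability $1/(n+1)$. When $k(T)\leq k^*$, Lemma \ref{lem:lift} bounds the average leave-one-out excess over any $b$ defined on $T$ by $\gamma+\eta+d/(n+1)$. So the regret is at most $\gamma+\eta+(d+1)/(n+1)$. This can be made arbitrarily small, and Lemma \ref{lem:val}(b) applies.

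Now assume CH, and let $\cZ$ be any Polish space. Enumerate its compact sets in order type $\omega_1$, and let $\cZ_\alpha$ be the union of those with index at most $\alpha$. Each $\cZ_\alpha$ is $\sigma$-compact, so the construction above gives a Borel learner for it, using $M=n(n+2)$ examples. Extend this learner by a default to samples outside $\cZ_\alpha$. The new learner first reads $N$ extra examples, finds the least $\alpha$ such that they lie in $\cZ_\alpha$, and then runs the learner for $\cZ_\alpha$. Every Borel distribution on $\cZ$ is tight, and so is concentrated on some $\cZ_\beta$. The same is true of each marginal of any Borel distribution on samples. On samples from $\cZ_\beta$ the new learner is Borel, since only countably many $\alpha$ occur. So it is measurable. The next $M$ examples and the test example all lie in $\cZ_\alpha$ except with probability $(M+1)/(N+1)$. The regret bound grows by at most this amount, which is small for large $N$.
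\end{proof}

\begin{question}\label{q:ch}
Is the second statement of Theorem \ref{thm:polish} provable in ZFC?
\end{question}

\section{Undecidability and complexity in the general setting}\label{sec:undec}

\subsection{Undecidability}
For a problem on $\N$, Theorem \ref{thm:main} expresses learnability by quantifying only over finite configurations, hypotheses, and benchmarks. So the learnability of a given such problem cannot be changed by forcing. To see how far this extends, we adopt the conventions of Ben-David et al.: the domain is any set, distributions have countable support, and learners are arbitrary functions. The definition of $\cdim_\gamma$ is unchanged.

We use two results of \citet[Sections 4 and 5]{BHMSY17}.
\begin{enumerate}
\item If $|\cZ|\leq\aleph_k$, then there is a map $\rho$ from sequences of at most $k+1$ examples to finite subsets of $\cZ$, such that every sample is contained in $\rho(u)$ for some sequence $u$ of at most $k+1$ of its entries.
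\item If $|\cZ|\geq\aleph_\omega$, then no deterministic learner solves the EMX problem for the class of finite subsets of $\cZ$.
\end{enumerate}

\begin{theorem}\label{thm:card}
For an infinite set $\cZ$, the following are equivalent.
\begin{enumerate}[(i)]
\item Every problem on $\cZ$ is PAC learnable if and only if its cube dimension is finite at all scales.
\item $|\cZ|<\aleph_\omega$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $|\cZ|\leq\aleph_k$. The proof of Theorem \ref{thm:main} used countability only to choose the finite set $F$. Instead, let $F$ be the union of the sets $\rho(u)$, over all sequences $u$ of at most $k+1$ of the first $n$ examples. Among any $n+1$ examples, all but at most $k+1$ lie in the set formed in this way from the other $n$. So $\E\,\cD(\cZ\setminus F)\leq(k+1)/(n+1)$, and the rest of the proof is unchanged.

Let $|\cZ|\geq\aleph_\omega$, and consider EMX for the finite subsets of $\cZ$. The set of all examples in a configuration fits each of its lines, so $\cdim_\gamma=0$. Yet the problem is not learnable. Otherwise, replacing each lottery by the union of its support would give a deterministic learner.
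\end{proof}

The class in this example is uncountable, so its hypotheses have no finite descriptions. We now show that this feature is inessential. Let $\cH_{\mathrm{clop}}$ be the class of clopen subsets of $2^\omega$ of uniform measure at most $1/2$. Each is given by a finite list of binary strings, and it is decidable whether a list describes a member.

\begin{theorem}\label{thm:clopen}
If ZFC is consistent, then the PAC learnability of the EMX problem for $\cH_{\mathrm{clop}}$ is independent of ZFC.
\end{theorem}
\begin{proof}
Every finite set lies inside a hypothesis, so $\cdim_\gamma=0$ for all $\gamma$. Under CH the problem is therefore learnable, by Theorem \ref{thm:card}.

We show that it is not learnable after adding $\kappa=\beth_\omega$ random reals $(x_\alpha)_{\alpha<\kappa}$, that is, after forcing with the measure algebra of $(2^\omega)^\kappa$ (see \citealp{Jec03}). Otherwise, some condition $p$ forces that a learner $\dot A$ has regret at most $1/8$ with $m$ examples, for some $m\geq1$. There are only countably many lotteries. So for each $s\in\kappa^m$, the name $\dot A(x_{s_1},\dots,x_{s_m})$ is represented on $p$ by a measurable lottery-valued function $f_s$ that depends on a countable set $J_s$ of coordinates. The condition $p$ likewise depends on a countable set $J$.

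For each $m$-element $u\subset\kappa$, fix an enumeration of $J(u)=\bigcup_{s\in u^m}J_s$. Color each set $v=\{\alpha_0<\dots<\alpha_m\}\subset\kappa\setminus J$ by recording, for every $i$, the position of $\alpha_i$ in $J(v\setminus\{\alpha_i\})$, or $*$ if it does not occur. The Erd\H{o}s--Rado theorem $\beth_m^+\to(\aleph_1)^{m+1}_{\aleph_0}$ gives an infinite homogeneous set. Its color is $(*,\dots,*)$: otherwise two of its subsets that differ only in their $i$-th element would place two ordinals at the same position of one enumeration. Let $I$ consist of $2m$ elements of the homogeneous set. Then $\alpha\notin J\cup J_s$ whenever $s\in I^m$ and $\alpha\in I$ does not occur in $s$.

For such $s$ and $\alpha$, conditionally on $p$, the real $x_\alpha$ is uniformly distributed and independent of $f_s$. Hence $\E[\ell(f_s,x_\alpha)\mid p]\geq1/2$. These pairs make up at least half of $I^m\times I$. So on a subset of $p$ of positive measure, the average of $\ell(f_s,x_\alpha)$ over $I^m\times I$ is at least $1/4$. This subset forces that $\dot A$ has expected risk at least $1/4$ under the uniform distribution on $\{x_\alpha:\alpha\in I\}$. Since some hypothesis has risk $0$ under that distribution, we have a contradiction.
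\end{proof}

For measurable learners the same problem is settled in ZFC. The $n$-th power of the uniform measure, with zero scores, is a shattered measured $1/2$-cube for every $n$. So $\Cdim_{1/2}=\infty$, and by Theorem \ref{thm:polish} no measurable learner succeeds.

\subsection{Arithmetical complexity}
We return to the domain $\N$. For computable families of binary classes, PAC learnability is $\Sigma_2$-complete \citep{Sch99} and SCPAC learnability is $\Sigma_3$-complete \citep{Ste22}. In the general setting, the definition of learnability quantifies over all learning functions, and does not by itself give any arithmetical bound.

A \emph{computable family} of proper agnostic problems is given by a total computable rational-valued function $\ell_e(h,z)$, where $e$ indexes the problem and $h,z\in\N$.

\begin{theorem}\label{thm:pi4}
For every computable family, the set of indices of PAC learnable problems is $\Pi_4$. There is a computable family of EMX problems, with finite sets as hypotheses, for which it is $\Pi_4$-complete.
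\end{theorem}
\begin{proof}
The statement $\cdim_\gamma\leq d$ says that for every configuration $V$ longer than $d$, either some hypothesis $\gamma$-fits a line of $V$, or some member of $V$ is attained by no hypothesis. The first disjunct is $\Sigma_1$ and the second is $\Pi_1$, so the statement is $\Pi_2$. By Theorem \ref{thm:main}, learnability is $(\forall\gamma)(\exists d)[\cdim_\gamma\leq d]$, which is $\Pi_4$.

Let $P$ be a $\Pi_4$-complete set, and let $(W_j)_j$ enumerate the c.e.\ sets. Since $\{j:W_j\text{ is cofinite}\}$ is $\Sigma_3$-complete (see \citealp{Soa16}), there is a computable $f$ such that
\[
e\in P\iff(\forall a\geq1)\,[\,W_{f(e,a)}\text{ is cofinite}\,].
\]
Partition $\N$ computably into blocks $X_{a,n}$ of size $(a+1)n$, for $a,n\geq1$. Call $X_{a,n}$ \emph{filled} if $n\in W_{f(e,a)}$. Let $\cH_e$ consist of all $an$-element subsets of each $X_{a,n}$, together with all filled blocks. These classes can be enumerated uniformly in $e$, so their EMX problems form a computable family.

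Suppose $e\notin P$. Then for some $a$, infinitely many blocks $X_{a,n}$ are unfilled. In such a block, take all sequences of $\lceil n/2\rceil$ distinct elements, with zero scores. This configuration is shattered. Each line has at most $(a+1)n$ members, and every hypothesis has loss $1$ on at least $n-\lceil n/2\rceil+1\geq n/2$ of them. So $\cdim_{1/(2a+2)}=\infty$.

Suppose $e\in P$, and fix $c\geq1$. Split each $X_{a,n}$ into $a+1$ parts of size $n$. Let $\cG\subseteq\cH_e$ consist of the filled blocks, the sets obtained by removing one part from a block, and all hypotheses inside the finitely many unfilled blocks with $a<c$. Removing the lightest part of a block with $a\geq c$ costs mass at most $1/c$. So under every distribution, the optimal risk in $\cG$ is within $1/c$ of that in $\cH_e$.

Moreover, $\cG$ has finite VC dimension. A shattered set lies within one block. Outside the finitely many exceptional blocks no three points are shattered, since the pattern $(1,0,0)$ puts the last two points in the same part, and $(1,1,0)$ puts them in different parts. ERM over $\cG$ therefore has regret at most $2/c$ on all large enough samples. As $c$ was arbitrary, the problem is learnable by Lemma \ref{lem:val}(b).
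\end{proof}

A lower bound on the VC, DS, or fat-shattering dimension is verified by exhibiting finitely many examples and hypotheses. Any dimension whose lower bounds are $\Sigma_1$ in this way, even a scale-sensitive one, yields a $\Pi_3$ condition. By Theorem \ref{thm:pi4}, no such dimension characterizes EMX on $\N$. The cube dimension differs by one universal quantifier, in the requirement that \emph{no} hypothesis fits a line, and we now see that some such quantifier is needed.

\section{Conclusion and discussion}\label{sec:concl}
In the first part, we gave a dimension that characterizes learnability for every bounded loss on a countable domain. Its effective version characterizes computable learnability, and its measured version characterizes learnability for continuous losses on $\sigma$-compact domains. In the second part, we determined the cardinality at which the characterization fails, and the arithmetical complexity of learnability over the natural numbers.

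What then remains of the conclusion that there is no general dimension for learning? The argument of \citet{BHMSY19} stands, as a statement about arbitrary learners on arbitrary domains. Theorem \ref{thm:card} shows that their example marks the exact boundary: below $\aleph_\omega$ a single dimension works for all problems at once. This also supports the expectation of \citet{AABLU20} that their framework escapes this type of independence, though for a different reason than they gave. What excludes it is already the countability of the domain. Independence of the G\"odelian kind, as discussed by \citet{Car21} and \citet{Ste22}, does persist. But it persists equally for binary classification, where it coexists with the VC dimension.

Apart from Question \ref{q:ch}, two limitations should be kept in view. First, our learners randomize. This makes no difference for convex losses on a convex hypothesis set, where a lottery can be replaced by its mean. In general, however, we have not given a dimension for deterministic learners. Second, the bounds \eqref{eq:main} identify the optimal asymptotic excess risk whenever it is nonnegative, but they determine sample complexity only up to a change of scale and a factor polynomial in $1/\gamma$. It would be interesting to find a refinement of the cube dimension that gives optimal rates.

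\end{document}
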